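\documentclass[aps,pra,onecolumn]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\nkd}{[\![n,k,d]\!]}
\newcommand{\Omegalog}{\widetilde{\Omega}}

\begin{document}
\title{Quantifying nonlocality with nested shells: a short proof of the Baspin--Krishna theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Baspin and Krishna proved that a quantum low-density parity-check (LDPC) code with large dimension $k$ and distance $d$ needs many long-range interactions.
Dai, Li and Tang later found the optimal form of these bounds.
Here we give a short, self-contained proof.
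Place the $n$ qubits of a stabilizer code with $k \geq 1$ and $d \geq 2$ at least unit distance apart in $\bbR^D$, with $D$ fixed.
We show that there are at least $d/4$ interactions of length $\Omega(d/n^{(D-1)/D})$, and at least $k/4$ of length $\Omega((k/n)^{(D-1)/(2D)}d^{1/D})$.
These two bounds give all three claims of the Baspin--Krishna theorem, without logarithmic losses and without the LDPC assumption.
The proof cuts the cubes of one randomly shifted grid into concentric shells.
Sorting the shells gives the first bound, and coloring them alternately gives the second.
\end{abstract}
\maketitle

\section{Introduction}

A quantum memory is protected from noise by repeatedly measuring the checks of an error correcting code.
On most hardware, a check is easiest to measure when its qubits lie close together.
This convenience has a price.
If a code on $n$ qubits has local checks in $D \geq 2$ dimensions, then its dimension $k$ and distance $d$ obey $d = O(n^{(D-1)/D})$ and $kd^{2/(D-1)} = O(n)$, as shown by Bravyi \& Terhal \cite{BT} and by Bravyi, Poulin \& Terhal \cite{BPT}.
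Baspin \& Krishna \cite{BK} asked how much nonlocality it takes to do better.
Their main theorem bounds from below both the number and the length of the long-range interactions in any layout of a quantum LDPC code.

Their proof goes through several areas of graph theory.
It starts from bounds on codes in terms of separation profiles \cite{BKconn}, extracts expanders from subgraphs with no small separator, bounds their diameter spectrally, and then peels off dense subgraphs one at a time.
Dai \& Li \cite{DL}, for $D=2$, and Dai, Li \& Tang \cite{DLT}, for all $D \geq 2$, argued directly in Euclidean space and obtained optimal bounds; see also \cite{HMKL} for an earlier special case.
These geometric proofs grow large correctable regions, and much of their effort goes into what obstructs the growth.
In \cite{DL}, a square that meets too many long interactions has to be subdivided.
In \cite{DLT}, a sweep that reaches a crowded slab has to turn into a new direction, and this may happen again in each dimension.
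This leaves a natural question.
\textbf{Question:} is there a single decomposition of space, not adapted to the code, from which the bounds can be read off?

In this paper, we show that there is.
Take a randomly shifted grid and cut each cube into concentric shells, like an onion.
Each shell holds fewer than $d$ qubits, simply because its volume is small.
Listing the shells in order bounds $d$, and coloring them alternately bounds $k$.
In each case the endpoints of the long interactions enter as one additive term, so we never need to know where they are.
The result is Theorem \ref{thm:main}, which contains the theorem of \cite{BK} and has the optimal lengths of \cite{DLT}.

Our contribution is this use of shells, which we have not seen elsewhere.
The bounds are known up to constants, and so are the other ingredients.
Alternately colored strips come from \cite{BT}.
Discarding the corners of a grid comes from \cite{BPT}, where nested squares are used to grow a correctable region.
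Random shifts are applied to this problem in \cite{DL,DLT}.
The three facts about codes that we need are also known, and we credit and prove them in the next section.

\section{Background and intuition}
\label{sec:background}

Consider an $\nkd$ stabilizer code with $k \geq 1$ on a set $V$ of qubits, and fix a list of stabilizer generators.
Its \emph{connectivity graph} $G=(V,E)$ joins two qubits whenever some generator acts on both.
The edges of $G$ are the interactions that we count.

Up to phases, Pauli operators form the vector space $(\mathbb{F}_2^2)^V$, and commuting means being orthogonal under a nondegenerate symplectic form.
Let $S$ be the span of the generators and let $N = S^\perp \supseteq S$.
Then $\dim N/S = 2k$, and $d$ is the least size of the support of a vector in $N \setminus S$.
Write $P(U)$ for the vectors supported on $U \subseteq V$, so that $P(U)^\perp = P(V \setminus U)$.
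The set $U$ is \emph{correctable} if $N \cap P(U) \subseteq S$.
Sets of fewer than $d$ qubits are correctable, as are subsets of correctable sets, while $V$ is not.

We begin with the Cleaning Lemma of \cite{BT}, in its linear-algebraic form (see \cite{KS}).

\begin{lemma}[Cleaning]
\label{lem:clean}
If $U$ is correctable, then any $L \in N$ can be made to vanish on $U$ by adding generators to it.
\end{lemma}
\begin{proof}
Taking orthogonal complements in $N \cap P(U) \subseteq S$ gives $N \subseteq S + P(V\setminus U)$.
\end{proof}

The next lemma bounds $d$.
It is a form of the expansion lemma of \cite{BPT,BKconn}, and Lu \& Ding state it in nearly this way \cite[Lemma 3.3]{LD}.
Given a linear order on $V$, define the \emph{front} $F(v)$ to consist of $v$ and all qubits after $v$ that have a neighbor before $v$.

\begin{lemma}[Ordering]
\label{lem:order}
If an initial segment of the order is not correctable, then it contains a qubit $v$ with $|F(v)| \geq d$.
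\end{lemma}
\begin{proof}
The segment contains a qubit $v$ such that the set $U$ of qubits before $v$ is correctable, while $U \cup \{v\}$ supports some $L \in N \setminus S$.
Add generators to $L$ so that it vanishes on $U$.
Generators that miss $U$ play no part in this, so we leave them out.
The others are supported on $U \cup F(v)$.
The resulting vector lies in $N \setminus S$ and is supported on $F(v)$.
\end{proof}

The last lemma bounds $k$.
It combines the union lemma with the tripartition bound \cite{BT,BPT}; see \cite{DehmelLi} for a similar symplectic proof of the latter.

\begin{lemma}[Coloring]
\label{lem:color}
Let $V = A \sqcup B \sqcup C$.
If every connected component of the induced subgraphs $G[A]$ and $G[B]$ is correctable, then $k \leq |C|$.
\end{lemma}
\begin{proof}
A generator meets at most one component of $G[A]$.
So if $L \in N \cap P(A)$, then the restriction of $L$ to each component lies in $N$, and hence in $S$.
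Thus $A$ is correctable, and likewise so is $B$.

By Lemma \ref{lem:clean}, a basis of $N/S$ has representatives that vanish on $A$.
Their restrictions to $C$ are linearly independent, because a combination that vanishes on $C$ is supported on $B$ and therefore lies in $S$.
Hence $2k \leq \dim P(C) = 2|C|$.
\end{proof}

For intuition, suppose that the qubits fill a box and that all edges are short.
We can then slice the box into thin slabs, and either list the slabs from left to right or color them alternately (see \cite{Haah} for both arguments in one dimension).
In a general layout, a slab may hold far too many qubits.
We could cut it down with a grid, but every piece would then touch other cubes along its rim.
A shell is as small as such a piece, up to a factor of $2D$, and it has no rim.
Only the outermost shell of a cube touches other cubes.

\section{Embedding codes in \texorpdfstring{$D$}{D} dimensions}

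\begin{definition}
For $\theta>0$, a $\theta$-embedding is a map $\eta : V \to \bbR^D$ that sends distinct qubits to points at Euclidean distance at least $\theta$.
The length of an edge $uv$ is $|\eta(u)-\eta(v)|$.
\end{definition}

\begin{theorem}[Main]
\label{thm:main}
Consider an $\nkd$ stabilizer code with $k \geq 1$ and $d \geq 2$, and a $\theta$-embedding of its connectivity graph $G$ in $\bbR^D$, $D \geq 1$.
Put $c = 1/(32D^{3/2})$ and
\begin{align*}
\ell_1 = c\,\theta\, \frac{d}{n^{(D-1)/D}}~, \qquad
\ell_2 = c\,\theta \left(\frac{k}{n}\right)^{(D-1)/(2D)} d^{1/D}~.
\end{align*}
Then the following claims hold:
\begin{enumerate}
\item $G$ has at least $d/4$ edges of length at least $\ell_1$.
\item $G$ has at least $\frac14\sqrt{k/n}\;d$ edges of length at least $\ell_2$.
\item $G$ has at least $k/4$ edges of length at least $\ell_2$.
\end{enumerate}
\end{theorem}

We construct the shells in Section \ref{subsec:shells} and prove the theorem in Section \ref{subsec:proof}.
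Before that, we compare it with the original statement.

\medskip
\textbf{Discussion:}
\begin{enumerate}
\item For families of LDPC codes, and with $\Omegalog$ hiding logarithmic factors, the three claims of \cite{BK} are as follows.
There are $\Omega(d)$ edges of length $\Omegalog(d/n^{(D-1)/D})$.
There are $\Omegalog(\sqrt{k/n}\,d)$ edges of length $\Omegalog(\sqrt{k/n}\,d^{1/D})$.
Finally, if $\alpha \in (0,1)$ and $kd^{2/D} \geq \beta n \log(n)^2/(1-\alpha)$ for a suitable constant $\beta$, then there are $\Omegalog(\rho^{1/\log_n d}\,\alpha k)$ edges of length $\Omegalog(\rho\, d^{1/D})$, where $\rho = \sqrt{(1-\alpha)k/n}$.
Each follows from the corresponding claim above, because
\begin{align*}
\rho \leq \sqrt{k/n} \leq (k/n)^{(D-1)/(2D)} \qquad \text{and} \qquad \rho^{1/\log_n d}\,\alpha \leq 1~.
\end{align*}

\item Some nondegeneracy assumption is needed, since the code with no generators has no edges.
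We assume $d \geq 2$, whereas \cite{BK} assumes a nontrivial connectivity graph.
Nothing is lost by this.
When $d=1$, any single edge satisfies the first two claims of \cite{BK}, and the hypothesis of the third fails for large $n$.

\item If $D \geq 2$ and all edges have length $O(\theta)$, then Claims 1 and 3 give $d = O(n^{(D-1)/D})$ and $kd^{2/(D-1)} = O(n)$.
The proof of Claim 3 does not use Lemma \ref{lem:order}.
For stabilizer codes, the tradeoff of \cite{BPT} therefore needs no expansion lemma.
\end{enumerate}

\subsection{Nested shells}
\label{subsec:shells}

From now on we rescale so that $\theta=1$.
For a parameter $p \in (0,1]$, define the shell thickness $\ell$ and the cube width $w$ by
\begin{align*}
\ell = c\, p^{(D-1)/D} d^{1/D}~, \qquad w = 8D\ell/p~.
\end{align*}
The choice $p=d/n$ gives $\ell=\ell_1$, and the choice $p = \sqrt{k/n}$ gives $\ell=\ell_2$.

Shift the embedding by a uniformly random vector in $[0,w)^D$, and identify each qubit $v$ with its shifted position $(v_1,\dots,v_D)$.
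Let $\delta_i(v)$ be the distance from $v_i$ to the nearest multiple of $w$.

\begin{definition}
The \emph{cube} and the \emph{depth} of a qubit $v$ are
\begin{align*}
z(v) = \left(\lfloor v_1/w \rfloor, \dots, \lfloor v_D/w \rfloor\right) \in \bbZ^D~, \qquad
j(v) = \left\lfloor \min_i \delta_i(v)/\ell \right\rfloor~.
\end{align*}
A \emph{shell} is the set of qubits with a given cube and a given depth.
The \emph{walls} $W$ are the qubits of depth $0$, that is, those with $\delta_i(v)<\ell$ for at least one $i$.
The \emph{corners} $Y$ are the qubits with $\delta_i(v)<\ell$ for at least two values of $i$.
\end{definition}

\begin{figure}[h]
\centering
\begin{tikzpicture}[scale=0.24]
\clip (0,0) rectangle (24,16);
\foreach \cx in {0,1,2}{
  \foreach \cy in {0,1}{
    \foreach \lev in {0,1,2,3}{
      \pgfmathtruncatemacro{\tone}{30*mod(\cx+\cy+\lev,2)}
      \filldraw[fill=black!\tone,draw=black!60]
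        (8*\cx+\lev,8*\cy+\lev) rectangle (8*\cx+8-\lev,8*\cy+8-\lev);
}}}
\foreach \cx in {0,1,2,3}{
  \foreach \cy in {0,1,2}{
    \fill (8*\cx-1,8*\cy-1) rectangle (8*\cx+1,8*\cy+1);
}}
\end{tikzpicture}
\caption{Six cubes for $D=2$, cut into shells of thickness $\ell$ (not to scale).
The color of a shell is the parity of $z_1+z_2+j$.
Once the black corners are removed, distinct shells of the same color are at least $\ell$ apart.}
\label{fig:shells}
\end{figure}

\begin{lemma}[Shells]
\label{lem:shells}
Suppose that $\ell \geq 1$.
\begin{enumerate}
\item[(a)] Every shell has at most $d/8$ qubits.
\item[(b)] Each qubit lies in $W$ with probability at most $p/4$, and in $Y$ with probability at most $p^2/32$.
\item[(c)] Let $|u-v|<\ell$. Then $|j(u)-j(v)| \leq 1$.
If $z(u) \neq z(v)$, then $u,v \in W$, and either $u,v \in Y$ or $z(u)$ and $z(v)$ differ by $1$ in a single coordinate.
\end{enumerate}
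\end{lemma}
\begin{proof}
(a) A box with sides $a_i \geq 1$ holds at most $\prod_i (2\sqrt{D}a_i)$ qubits, since cutting side $i$ into $\lfloor 2\sqrt{D}a_i \rfloor > \sqrt{D}a_i$ equal parts leaves cells of diameter less than $1$.
A shell is covered by $2D$ boxes of shape $\ell \times w \times \dots \times w$, one for each face of its cube.
Its size is therefore at most
\begin{align}
\label{eq:volume}
2D\,(2\sqrt{D})^D\, \ell\, w^{D-1} = \tfrac14 (16 D^{3/2} c)^D\, d = d/2^{D+2} \leq d/8~.
\end{align}

(b) For a fixed qubit $v$, the $D$ events $\delta_i(v)<\ell$ are independent, and each has probability $2\ell/w = p/(4D)$.
Take a union bound over the $D$ coordinates for $W$, and over the $\binom{D}{2}$ pairs of coordinates for $Y$.

(c) The function $\min_i \delta_i$ is $1$-Lipschitz, which gives the first statement.
If $z_i(u) \neq z_i(v)$, then a multiple of $w$ lies between $u_i$ and $v_i$.
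Hence $\delta_i(u),\delta_i(v)<\ell$, and $|z_i(u)-z_i(v)|=1$ because $\ell<w$.
If this happens for two values of $i$, then $u,v \in Y$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\label{subsec:proof}

\begin{proof}
Call an edge \emph{long} if its length is at least $\ell$, and let $X$ be the set of endpoints of long edges.
There are at least $|X|/2$ long edges.
For Claims 1 and 3, it thus suffices to show that $|X| \geq d/2$ when $\ell=\ell_1$, and that $|X| \geq k/2$ when $\ell = \ell_2$.

If $\ell \leq 1$, then every edge is long, so the qubits outside $X$ are isolated.
Lemma \ref{lem:order}, with any order, gives $|X| \geq d-1 \geq d/2$.
Single qubits are correctable, so Lemma \ref{lem:color} with $C=X$ gives $|X| \geq k$.
We may therefore assume that $\ell>1$.

\medskip
\textbf{Claim 1: sort the shells.}
Take $p=d/n$.
By Lemma \ref{lem:shells}(b), some shift has $|W| \leq pn/4 = d/4$.
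List the qubits one cube at a time, and within each cube by increasing depth.

Consider a qubit $u \in F(v)$ outside $X \cup W \cup \{v\}$, and a neighbor $u'$ of $u$ that comes before $v$.
By Lemma \ref{lem:shells}(c), $u'$ lies in the same cube as $u$, and $j(u) \leq j(u')+1$.
Since $v$ comes between $u'$ and $u$, it also lies in that cube, and $j(v) \leq j(u) \leq j(v)+1$.
So every front is covered by $X$, $W$ and two shells.
As $V$ is not correctable, Lemma \ref{lem:order} gives
\begin{align*}
d \leq |X| + d/4 + 2\cdot d/8~,
\end{align*}
that is, $|X| \geq d/2$.

\medskip
\textbf{Claim 3: color the shells.}
Take $p=\sqrt{k/n}$.
By Lemma \ref{lem:shells}(b), some shift has $|Y| \leq p^2n/32 = k/32$.
Let $C = X \cup Y$, and split the other qubits into $A$ and $B$ according to the parity of
\begin{align*}
z_1(v) + \dots + z_D(v) + j(v)~,
\end{align*}
as in Fig.~\ref{fig:shells}.
Consider an edge that joins two different shells and has no endpoint in $C$.
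By Lemma \ref{lem:shells}(c), it either stays in one cube and changes $j$ by $1$, or stays at depth $0$ and changes a single $z_i$ by $1$.
In both cases it joins $A$ to $B$.
So every component of $G[A]$ or $G[B]$ lies within one shell, and is correctable by Lemma \ref{lem:shells}(a).
Lemma \ref{lem:color} gives
\begin{align*}
k \leq |X| + k/32~,
\end{align*}
and hence $|X| \geq k/2$.

\medskip
\textbf{Claim 2.}
If $d \leq \sqrt{kn}$, then $\sqrt{k/n}\,d \leq k$ and Claim 3 applies.
Otherwise Claim 1 applies, since $\sqrt{k/n}\,d \leq d$, and $\ell_1 \geq \ell_2$ by the identity
\begin{align}
\label{eq:ratio}
(\ell_1/\ell_2)^D = \left(d/\sqrt{kn}\right)^{D-1}~.
\end{align}
All three claims are now proved.
\end{proof}

\subsection{The optimal count}
\label{subsec:optimal}

This subsection is not needed for Theorem \ref{thm:main}.
When $k<d<\sqrt{kn}$, the bound of \cite[Theorem 1.3]{DLT} counts more edges than we have found so far.
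The same shells recover it for stabilizer codes, once we borrow from \cite{DL} the idea of moving the endpoints of long edges to the other color class.

\begin{proposition}
\label{prop:optimal}
Under the assumptions of Theorem \ref{thm:main}, $G$ has at least $\max(k,d)/4$ edges of length at least $\max(\ell_1,\ell_2)$.
\end{proposition}
\begin{proof}
If $d \geq \sqrt{kn}$, then $d \geq k$ and $\ell_1 \geq \ell_2$ by eq.~\eqref{eq:ratio}, so this is Claim 1.
Otherwise $\ell_2 \geq \ell_1$, and by Claim 3 it remains to show that $|X| \geq d/2$ for $p=\sqrt{k/n}$.
We did this above for $\ell \leq 1$.
Suppose then that $\ell>1$ and $|X|<d/2$, and fix any shift.

The qubits of any one cube form a correctable set.
To see this, list them before all other qubits, by increasing depth.
For $v$ in the cube, the front $F(v)$ is covered by $X$, two shells, and the qubits outside the cube within distance $\ell$ of it.
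This last set lies in $2D$ boxes of shape $\ell \times 2w \times \dots \times 2w$, so by eq.~\eqref{eq:volume} it has at most $2^{D-1}d/2^{D+2} = d/8$ qubits.
Thus $|F(v)| < d/2+3d/8<d$, and Lemma \ref{lem:order} shows that the cube is correctable.

Now let $C = Y \cup (X \cap W)$.
Color the other qubits by the parity of $z_1+\dots+z_D$, and then reverse the color of those in $X$.
Consider an edge with no endpoint in $C$.
If it has exactly one endpoint in $X$, then it is not long and that endpoint is not in $W$, so it stays in one cube and changes color.
If it has no endpoint in $X$ and joins two cubes, then it changes color by Lemma \ref{lem:shells}(c).
So every monochromatic component lies within $X$ or within one cube, and is correctable.
Lemma \ref{lem:color} gives $k \leq |Y| + |X \cap W|$ for every shift.
The set $X$ does not depend on the shift, and $pd \leq k$.
Averaging therefore gives $k \leq k/32 + pd/8 < k$, a contradiction.
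\end{proof}

\section{Application to the stacked model}

The stacked model of \cite{BK} places $n = 4^m$ qubits on a square grid of unit spacing.
For $0 \leq l \leq m$, layer $l$ has at most $n/4^l$ generators, each of bounded weight and supported in a disk of radius $2^l/\sqrt2$.
Theorem \ref{thm:main} is strong enough to give two bounds of Dai \& Li \cite[Corollary 1.5]{DL}, which sharpen those of \cite{BK}.
We repeat their deduction.

\begin{corollary}
A stabilizer code in the stacked model with $k \geq 1$ and $d \geq 2$ satisfies $d = O(n^{2/3})$ and $k^3d^2 = O(n^3)$.
\end{corollary}
\begin{proof}
An edge of length at least $\ell$ comes from a layer with $4^l \geq \ell^2/2$.
Summing over these layers, there are $O(n/\ell^2)$ such edges.
For $D=2$ we have $\ell_1^2 = c^2d^2/n$ and $\ell_2^2 = c^2 d\sqrt{k/n}$.
Claims 1 and 3 give $d\,\ell_1^2 = O(n)$ and $k\,\ell_2^2 = O(n)$, which rearrange to the two bounds.
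\end{proof}

\section{Conclusions}

We derived the nonlocality theorem of Baspin and Krishna from the Cleaning Lemma and one partition of space into shells.
The proof needs no separators or expanders, and the only choice that depends on the layout is the shift of the grid.
For stabilizer codes with $k \geq 1$ and $d \geq 2$, the same partition gives the optimal bounds of Dai, Li and Tang with explicit constants.
Their work also covers commuting projector codes and subsystem codes, which we have not treated here.

\end{document}
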